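\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{A Square-root Law for Finite-time Barrier Certificates of Stochastic Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barrier-like conditions bound the probability that a stochastic discrete-time system leaves a safe set, or reaches a target safely, within $N$ steps. One barrier function can be conservative, whereas dynamic programming is exact but uses one function per step. We determine, up to lower-order factors, how many functions are needed in the worst case to certify upper and lower bounds within a fixed small additive error at a given initial state. For non-negative functions coupled by a non-negative matrix, which is the vector form of the classical condition, $O(\sqrt N)$ functions suffice for every system, and $\Omega(\sqrt{N/\log N})$ are necessary for a family of planar polynomial systems. The matrix can be drawn without knowledge of the system. The saving requires oscillation: if the matrix has only real eigenvalues, the answer is $\Theta(N)$. For unrestricted time-varying certificates, the answer is $(\log N)^{2+o(1)}$. The results count measurable functions and do not bound their polynomial degree.
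\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Barrier certificates prove temporal properties of a dynamical system through inequalities that involve a single step of the dynamics. For stochastic systems they go back to \cite{kushner,prajna}, and finite-time versions were developed in \cite{steinhardt,santoyo}. The conditions of \cite{xue} give both upper and lower bounds on finite-time safety and reach-avoid probabilities, using one function $v$ and two scalars $\alpha,\beta$. They were refined in \cite{chen,refined}. Two of the questions left open in \cite{xue} are how conservative such conditions are, and how to handle the non-convex search for the scalars.

Over the infinite time horizon, conditions with a single function are necessary as well as sufficient \cite{converse}. Over a finite horizon, barrier functions are relaxations of dynamic programming \cite{laurenti,chen}, and their conservativeness is usually reduced by adding functions. Interpolation-inspired and $k$-inductive certificates use several \cite{oumer}, and time-varying certificates use one for each step \cite{mazouz,sequential}. A finite-horizon converse theorem for elliptic diffusions is given in \cite{smooth}. For deterministic systems, the standard way to couple several functions is a comparison system \cite{bellman,sogokon}. To our knowledge, these works do not determine how many functions a tight finite-time bound requires.

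This paper answers that question. Fix a sufficiently small error $\epsilon>0$, and count the functions needed in the worst case for a bound within $\epsilon$ of the true probability at a given initial state. Our contributions are the following.
\begin{enumerate}
\item For the condition $\E[\bm v(\bm f(\bm x,\bm\theta))]\le A\bm v(\bm x)$ with $A\ge0$ and $\bm v\ge0$, the number lies between constant multiples of $\sqrt{N/\log N}$ and $\sqrt N$. With $O(\sqrt N\log N)$ functions, one matrix for each direction of the bound serves all systems, all initial states and all horizons up to $N$. No search for rates is then needed, and the constraints are linear in $\bm v$.
\item If the time dependence is generated by a matrix with real eigenvalues, the number is of order $N$, whatever the signs. Consequently, none of the four conditions in \cite{xue} is necessary, even approximately, and templates that are polynomial in time need degree $\Omega(N)$.
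\item For arbitrary time-varying certificates, the number is $\log^2N$ up to powers of $\log\log N$. The lower bound assumes nothing about the form of the time dependence or the size of the functions.
\end{enumerate}

Several ideas come from other areas. Our construction combines randomized counting \cite{morris} with random moduli \cite{freivalds}, one counter for each time scale. The square-root lower bound uses a quantitative form of the polygon argument of \cite{dynkin}. The third result is related to the approximate rank of the triangular matrix, for which a lower bound of order $\log^2N$ is known under entrywise approximation \cite{alon}. That bound does not apply here, because tightness at one initial state controls only an average of errors that may be unbounded. An inequality similar to our Lemma \ref{lem:sparse} is known for Boolean functions \cite{chang}.

Section \ref{sec:pre} formulates the problem and states the main theorem. Section \ref{sec:suff} constructs tight certificates, and Section \ref{sec:nec} proves the first two lower bounds. Section \ref{sec:all} treats unrestricted certificates. Section \ref{sec:ex} applies the results to existing conditions, and Section \ref{sec:con} concludes.

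\section{Preliminaries}
\label{sec:pre}
We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_{\le N}=\{0,\dots,N\}$. Inequalities between vectors or matrices are entrywise, and all sets and functions are Borel. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

Consider the system
\begin{equation}
\label{system}
\bm x(l+1)=\bm f(\bm x(l),\bm\theta(l)),\qquad l\in\mathbb N,
\end{equation}
with states in $\mathbb R^d$ and i.i.d.\ disturbances. Put $Pv(\bm x)=\E[v(\bm f(\bm x,\bm\theta))]$.

We treat both verification problems through a continuation set $\cC$ and a target $\cT$. For safety with safe set $\mathcal X$, let $\cC=\mathcal X$ and $\cT=\mathbb R^d\setminus\mathcal X$. For reach-avoid with target $\mathcal X_r\subseteq\mathcal X$, let $\cC=\mathcal X\setminus\mathcal X_r$ and $\cT=\mathcal X_r$. As in \cite{xue}, $\mathbb R^d$ may be replaced by any set containing $\mathcal X$ and its one-step successors. Let $\tau_{\bm x}$ be the first time at which the trajectory from $\bm x$ is outside $\cC$, provided that it is then in $\cT$. In all other cases let $\tau_{\bm x}=\infty$.

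The probability of interest is $\mathbb P(\tau_{\bm x_0}\le N)$. Bounding it from below is the same as bounding its complement from above. We therefore allow two choices of a set $\cG$ and a step function $H$ on $\mathbb R\cup\{\infty\}$:
\[
\cG=\cT,\quad H(s)=1_{\{s\le1/2\}},\qquad\text{or}\qquad
\cG=\mathbb R^d\setminus\cT,\quad H(s)=1_{\{s>1/2\}}.
\]
Then $p(j,\bm x)=\E[H(\tau_{\bm x}-j)]$ equals $\mathbb P(\tau_{\bm x}\le j)$ or $\mathbb P(\tau_{\bm x}>j)$, respectively. Every result below holds for both choices.

\begin{definition}
A certificate is a function $V\colon\mathbb N_{\le N}\times\mathbb R^d\to\mathbb R$, bounded below, such that
\begin{equation}
\label{cert}
\begin{cases}
V(j,\bm x)\ge PV(j-1,\cdot)(\bm x),&\text{if }\bm x\in\cC\text{ and }j\ge1,\\
V(j,\bm x)\ge1_{\cG}(\bm x),&\text{if }\bm x\notin\cC\text{ or }j=0.
\end{cases}
\end{equation}
It is $\epsilon$-tight at $\bm x_0$ if $V(N,\bm x_0)\le p(N,\bm x_0)+\epsilon$.
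\end{definition}

Here $j$ is the remaining time. The function $p$ satisfies \eqref{cert} with equalities, so induction on $j$ gives $V\ge p$.

\begin{definition}
A certificate has size $m$ if $V(j,\bm x)=\bm a(j)^\top\bm v(\bm x)$ with $\bm a(j),\bm v(\bm x)\in\mathbb R^m$. Suppose in addition that $\bm a(j)^\top=\bm c^\top A^j$ for a real matrix $A$. The certificate is called non-negative if $A,\bm c,\bm v\ge0$, and it has real spectrum if all eigenvalues of $A$ are real.
\end{definition}

\begin{problem}
Find the least $m$ such that every system, with any sets $\cC,\cT$ as above and any initial state $\bm x_0$, has a certificate of size at most $m$ that is $\epsilon$-tight at $\bm x_0$. Denote the answer by $m_+(N,\epsilon)$ for non-negative certificates, by $m_{\rm real}(N,\epsilon)$ for those with real spectrum, and by $m_{\rm all}(N,\epsilon)$ without restriction.
\end{problem}

\begin{theorem}
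\label{thm:main}
There are absolute constants $\epsilon_0>0$ and $N_0$ such that, for $N\ge N_0$ and $0<\epsilon\le\epsilon_0$,
\begin{align}
\sqrt{N/\log N}\ &\lesssim\ m_+(N,\epsilon)\ \lesssim\ \epsilon^{-4}\sqrt N,\label{law1}\\
N\ &\lesssim\ m_{\rm real}(N,\epsilon)\ \le\ N+2.\label{law2}
\end{align}
If also $\epsilon\ge1/\log N$, then
\begin{equation}
\label{law3}
\frac{\log^2N}{\epsilon(\log\log N)^2}\ \lesssim\ m_{\rm all}(N,\epsilon)\ \lesssim\ \frac{\log^2N\,\log\log N}{\epsilon}.
\end{equation}
For each $N$, one planar polynomial system witnesses all three lower bounds.
\end{theorem}

\section{Tight Non-negative Certificates}
\label{sec:suff}
This section proves the upper bounds in \eqref{law1} and \eqref{law2}.

\subsection{Sufficient Conditions}
The following condition places only time-independent constraints on the unknown functions.

\begin{proposition}
Let $A\ge0$ and $\bm b,\bm c\ge0$ satisfy $\bm c^\top A^j\bm b\ge1$ for all $j\in\mathbb N_{\le N}$. If $\bm v\colon\mathbb R^d\to[0,\infty)^m$ satisfies
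\begin{equation}
\label{vector}
\begin{cases}
P\bm v(\bm x)\le A\bm v(\bm x),&\forall\bm x\in\cC,\\
\bm v(\bm x)\ge\bm b,&\forall\bm x\in\cG\setminus\cC,\\
\bm c^\top\bm v(\bm x)\ge1,&\forall\bm x\in\cG\cap\cC,
\end{cases}
\end{equation}
then $V(j,\bm x)=\bm c^\top A^j\bm v(\bm x)$ is a non-negative certificate. In particular, $p(N,\bm x_0)\le\bm c^\top A^N\bm v(\bm x_0)$.
\end{proposition}
\begin{proof}
Multiplying the first line of \eqref{vector} by $\bm c^\top A^{j-1}\ge0$ gives the first line of \eqref{cert}. The other two lines and $V\ge0$ give the second.
\end{proof}

We call a triple $(A,\bm b,\bm c)$ as in the proposition \emph{admissible}. Theorem 3 of \cite{xue} is the case $\bm v=(v,1)^\top$, $A=\left(\begin{smallmatrix}1/\alpha&\beta\\0&1\end{smallmatrix}\right)$, $\bm b=(1,1)^\top$, $\bm c=(1,0)^\top$.

Dynamic programming is also a special case. Take $\bm v=(p(0,\cdot),\dots,p(N,\cdot),1)^\top$, let $\bm c$ select the first coordinate, and let $A$ replace each coordinate by the next one while keeping the last. This certificate is exact, and the eigenvalues of $A$ are $0$ and $1$. This proves the upper bound in \eqref{law2}.

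\subsection{Tightness with $O(\sqrt N)$ Functions}
The matrix $A$ must keep track of time. We split the step $H$ into pieces according to their distance $h$ from the deadline. A piece of width $h$ needs the time only modulo a period somewhat longer than $h$, and only to a precision somewhat finer than $h$. An exact cyclic counter achieves this with about $h$ states. A counter that advances at random achieves it with about $N/h$ states. The smaller of these costs peaks at $h=\sqrt N$. Choosing the period at random makes it unlikely that the hitting time falls in a false copy of the piece.

\begin{theorem}
\label{thm:upper}
Let $N\ge1$ and $0<\epsilon\le1/2$, and fix one of the two steps $H$.
\begin{enumerate}
\item There is a random admissible triple of size $m\lesssim\epsilon^{-4}\sqrt N$, whose law does not depend on the system, with the following property. For every system and every outcome of the triple, \eqref{vector} has a bounded solution $\bm v$, and for every $j\le N$ and $\bm x$ the mean of $\bm c^\top A^j\bm v(\bm x)-p(j,\bm x)$ over the triple is at most $\epsilon$.
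\item There is one admissible triple of size $m\lesssim\epsilon^{-5}\sqrt N\log(N/\epsilon)$ such that every system has a bounded solution of \eqref{vector} with $\bm c^\top A^j\bm v(\bm x)\le p(j,\bm x)+\epsilon$ for all $j\le N$ and all $\bm x$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to obtain error $C\epsilon$.

1) \emph{Reduction to timers.} A timer consists of $A\ge0$, $\bm c\ge0$ and a bounded map $\bm u\colon\mathbb N\cup\{\infty\}\to[0,\infty)^m$ such that $\bm u(k-1)\le A\bm u(k)$ for $1\le k\le\infty$. Its output is $g(j,k)=\bm c^\top A^j\bm u(k)$. Direct sums of timers add their outputs and their sizes.

Suppose that $g(j,k)\ge H(k-j)$ for all $j\le N$ and all $k$. Set $\bm v(\bm x)=\E[\bm u(\tau_{\bm x})]$. Take $\bm b=\bm u(0)$ if $\cG=\cT$, and $\bm b=\bm u(\infty)$ otherwise. Then the triple is admissible and $\bm v=\bm b$ on $\cG\setminus\cC$. On $\cC$, the Markov property gives $P\bm v(\bm x)=\E[\bm u(\tau_{\bm x}-1)]\le A\bm v(\bm x)$. On $\cG\cap\cC$, we have $\bm c^\top\bm v(\bm x)\ge\E[H(\tau_{\bm x})]=1$. Thus \eqref{vector} holds, and
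\begin{equation}
\label{excess}
\bm c^\top A^j\bm v(\bm x)-p(j,\bm x)=\E[g(j,\tau_{\bm x})-H(\tau_{\bm x}-j)].
\end{equation}

2) \emph{Decomposition of the step.} Let $h_i=2^i\sqrt N$, and let $I$ be the first index with $h_I\ge N$. Put $\zeta_i(s)=\min\{1,\max\{0,2-|s|/h_i\}\}$ and
\[
\varphi_0=H\zeta_0,\qquad\varphi_i=H(\zeta_i-\zeta_{i-1})\quad(1\le i\le I),\qquad\varphi_\infty=H(1-\zeta_I)1_{\{s>0\}}.
\]
These functions take values in $[0,1]$ and sum to $H$ on $[-N,\infty]$. For $i\le I$, the function $\varphi_i$ is supported in $|s|\le2h_i\le4N$. For $1\le i\le I$, it is $(2/h_i)$-Lipschitz.

3) \emph{A timer for $\varphi_i$, $i\le I$.} Put
\[
\delta=2^{-i/5}\epsilon,\qquad h=h_i,\qquad K=\lceil5N/\delta\rceil,\qquad q=\min\{1,K/(\delta h)^2\}.
\]
Note that $q=1$ when $i=0$. Let $\phi(s)=e^{s/N}\varphi_i(s)\le e^4$ and $w_0(z)=\phi(K-z/q)$ for $z\in\mathbb N$. Then $w_0$ is supported in an integer interval $S\subseteq[0,2qK]$ with $1\le|S|\le5hq$. Draw $L$ uniformly from $\{L_0,\dots,2L_0-1\}$, where
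\[
L_0=\big\lceil(2|S|+\sqrt{qK})/\delta\big\rceil.
\]
Let $\Pi$ be the transition matrix on $\mathbb Z/L\mathbb Z$ that adds one with probability $q$ and otherwise stays. Let $\bm w(r)=\sum_{z\equiv r}w_0(z)$, so that $\bm w\le e^4\bm1$. Take $A=e^{1/N}\Pi$, let $\bm c$ select the residue $0$, and set
\[
\bm u(k)=\begin{cases}e^{-k/N}\Pi^{K-k}\bm w,&k\le K,\\e^{4-k/N}\bm1,&K<k\le\infty.\end{cases}
\]
The inequality $\bm u(k-1)\le A\bm u(k)$ is an equality except at $k=K+1$, where it follows from $\bm w\le e^4\bm1$. The size is
\[
L\lesssim K/(\delta^3h)\lesssim2^{-i/5}\epsilon^{-4}\sqrt N.
\]

Let $j\le N$ and $s=k-j$. If $k>K$, then $s>4N/\delta$, so $\varphi_i(s)=0$ and $g(j,k)\lesssim\delta$. If $k\le K$, then
\[
g(j,k)=e^{-s/N}\,\E[\bm w(Z\bmod L)],\qquad Z\sim{\rm Bin}(K-s,q),
\]
where $e^{-s/N}\le e$. The variable $K-Z/q$ has mean $s$. Its variance is zero if $q=1$ and at most $2\delta^2h^2$ otherwise. In the latter case $\phi$ is $(C/h)$-Lipschitz. Hence $|\E[w_0(Z)]-\phi(s)|\lesssim\delta$.

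The difference $\bm w(Z\bmod L)-w_0(Z)$ lies in $[0,e^4]$. It can be non-zero only if $Z$ is at distance $\Delta\ge1$ from $S$ and $lL\in[\Delta,\Delta+|S|)$ for some integer $l\ge1$. Since $L\ge2|S|$, this forces $\Delta\ge|S|$ and $\Delta/(2L_0)\le l\le2\Delta/L_0$. Each such $l$ allows at most $|S|/l+1$ values of $L$. Given $Z$, the probability of this event is therefore at most $3|S|/L_0+2\Delta/L_0^2$. As $\E[\Delta]\le4qK$, its mean is at most $C\delta$. We conclude that
\begin{equation}
\label{piece}
|g(j,k)-\varphi_i(k-j)-Y_i(j,k)|\lesssim\delta,
\end{equation}
where $Y_i(j,k)\in[0,e^5]$ depends on $L$, has mean at most $C\delta$, and vanishes for $k>K$.

4) \emph{A timer for $\varphi_\infty$.} If $\cG=\cT$, then $\varphi_\infty=0$. Otherwise $\varphi_\infty$ is $(1/N)$-Lipschitz, vanishes for $s\le0$, and equals one for $s\ge4N$. Repeat step 3 with $\delta=\epsilon$, $h=N$, $K=5N$, $\phi=\varphi_\infty$ and $S=\mathbb N\cap[0,qK]$. This time take $A=\Pi$, with $\bm u(k)=\Pi^{K-k}\bm w$ for $k\le K$ and $\bm u(k)=\bm1$ for $K<k\le\infty$. The output is exact for $k>K$, and the same estimates give \eqref{piece} for $k\le K$. The size is at most $C\epsilon^{-3}$.

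5) \emph{Assembly.} Take the direct sum of these timers, with independent periods, and of a one-dimensional timer with constant output $C\epsilon$. The values of $\delta$ sum to at most $C\epsilon$, and the sizes sum to at most $C\epsilon^{-4}\sqrt N$. By \eqref{piece}, every outcome satisfies
\[
0\le g(j,k)-H(k-j)\le C\epsilon+\sum_iY_i(j,k).
\]
Together with \eqref{excess}, this proves the first claim.

For the second claim, average $R$ independent copies. By the Chernoff bound, for each $(j,k)$ the averaged sum of the $Y_i$ exceeds $C\epsilon$ with probability at most $e^{-\epsilon R/C}$. Only polynomially many pairs $(j,k)$, in $N/\epsilon$, can have a non-zero $Y_i$. So some outcome with $R\lesssim\epsilon^{-1}\log(N/\epsilon)$ works for all pairs.
\end{proof}

For a given system and $\bm x_0$, some outcome in the first claim is $\epsilon$-tight. This is the upper bound in \eqref{law1}.

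\section{Necessary Numbers of Functions}
\label{sec:nec}
This section proves the lower bounds in \eqref{law1} and \eqref{law2}. Throughout, $N$ is large, $\Lambda=\log N$, $W=\sqrt{N/\Lambda}$, and $\omega_a(s)=a/(a^2+s^2)$.

\subsection{A Hard System}
Consider
\begin{equation}
\label{hard}
x_1(l+1)=x_1(l)-1+x_2(l)\theta(l),\qquad x_2(l+1)=0,
\end{equation}
with safe set $\mathcal X=[1/2,2N]\times[-1,1]$ and $\bm x_0=(N,1)$. The disturbance takes integer values $s$ with $|s|\le N/2$. Its law $\mu(s)$ is proportional to
\[
\omega_2(s)+\omega_W(s)+\frac1{\Lambda(1+|s|)}.
\]
These weights have bounded sum, so each of the three terms is $\lesssim\mu(s)$. The exit time is $N+\theta(0)$. A reach-avoid instance with the same hitting time is obtained from $\mathcal X=[-1/4,2N]\times[-1,1]$ and $\mathcal X_r=[-1/4,1/4]\times[-1,1]$.

Let $V$ be $\epsilon$-tight at $\bm x_0$, and abbreviate $V(j,(y,0))$ to $V(j,y)$ for $y\in\mathbb N$.

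\begin{lemma}
\label{lem:env}
There is a function $\mathsf e\ge0$ with $\sum_s\mu(s)\mathsf e(s)\le\epsilon$ such that
\[
0\le V(j,y)-H(y-j)\le\mathsf e(y-j)
\]
whenever $j\le N-1$ and $|y-j|\le N/2$. On each such diagonal $y-j=s$, the value $V(j,y)$ is non-decreasing in $j$.
\end{lemma}
\begin{proof}
We have $p(j,(y,0))=H(y-j)$, and \eqref{cert} gives $V(j,y)\ge V(j-1,y-1)$ for $j,y\ge1$. Put $\mathsf e(s)=V(N-1,N-1+s)-H(s)$. Then \eqref{cert} at $(N,\bm x_0)$ bounds $\sum_s\mu(s)\mathsf e(s)$ by $V(N,\bm x_0)-p(N,\bm x_0)$.
\end{proof}

Thus $V$ approximates a step as a function of time. A step has a non-trivial component in every frequency band, which we detect with a standard cutoff \cite[Section 1.3]{hormander}. Given an integer $R\ge1$, let $\chi$ be the convolution of a fixed smooth probability density supported in $[1,3/2]$ with $R$ uniform densities on $[0,1/(2R)]$. Then $\chi$ is supported in $[1,2]$, and
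\[
|\chi^{(r)}|\lesssim1\quad(r\le2),\qquad|\chi^{(r)}|\lesssim(4R)^r\quad(r\le R).
\]
For $a\ge2$, put $\psi_a(s)=\frac1{2\pi}\int\chi(a\eta)e^{-\ii s\eta}\,d\eta$.

\begin{lemma}
\label{lem:cut}
We have $|\psi_a(s)|\lesssim\omega_a(s)$ and $|\sum_{s\in\mathbb Z}H(s)\psi_a(s)|\ge1/20$. If $F$ is holomorphic and $|F|\le B$ within distance $\sigma\le1/a$ of $[1/a,2/a]$, then for $s\ne0$,
\begin{equation}
\label{decay}
\Big|\int\chi(a\eta)F(\eta)e^{-\ii s\eta}\,d\eta\Big|\lesssim B\Big(\frac{5R}{\sigma|s|}\Big)^R.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from the trivial estimate and two integrations by parts. Next, $\sum_s\psi_a(s)=0$ and
\[
\sum_{s\le0}\psi_a(s)=\frac1{2\pi}\int\frac{\chi(a\eta)}{1-e^{\ii\eta}}\,d\eta.
\]
The imaginary part of this is $\frac1{4\pi}\int\chi(a\eta)\cot(\eta/2)\,d\eta\ge1/20$. Finally, Cauchy's estimate and the Leibniz rule bound the $R$-th derivative of $\chi(a\eta)F(\eta)$ by $CB(4Ra+R/\sigma)^R$. Integrating by parts $R$ times gives \eqref{decay}.
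\end{proof}

For the rest of this section, let $V(j,\bm x)=\bm c^\top A^j\bm v(\bm x)$ have size $m$. Put $k=\lfloor N/16\rfloor$, $\bm w=\bm v((k,0))$ and $y(t)=\bm c^\top A^t\bm w$. Lemma \ref{lem:env} gives
\begin{equation}
\label{seq}
0\le y(t)-H(k-t)\le\mathsf e(k-t),\qquad y(t)\le N^2\qquad(0\le t\le6k).
\end{equation}

\subsection{Non-negative Certificates}
A small substochastic matrix cannot sustain a slow rotation, because a polygon with few vertices cannot be nearly invariant under one. The next lemma makes this quantitative.

\begin{lemma}
\label{lem:poly}
Let $Q\ge0$ be an $m\times m$ matrix with row sums at most one. If $0<\eta\le\min\{1/10,\pi/m\}$, then $\|(I-e^{\ii\eta}Q)^{-1}\|_\infty\le20m/\eta$.
\end{lemma}
\begin{proof}
Let $\bm z\in\mathbb C^m$ satisfy $\|\bm z\|_\infty=1$, and put $\delta=\|\bm z-e^{\ii\eta}Q\bm z\|_\infty$. We show that $\delta\ge\eta/(20m)$, and may assume $\delta\le\eta/20$.

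Let $\Gamma$ be the convex hull of $0,z_1,\dots,z_m$, with support function $h(\phi)=\max_{z\in\Gamma}{\rm Re}(ze^{-\ii\phi})$. Every coordinate of $Q\bm z$ lies in $\Gamma$, so $h(\phi+\eta)\le h(\phi)+\delta$ for all $\phi$. From any $\phi$, at most $2\pi/\eta$ such steps lead within $\eta$ of a point where $h=1$. Hence $h\ge1-\eta-2\pi\delta/\eta\ge1/2$.

The circle therefore splits into at most $m$ arcs, on each of which $h''=-h\le-1/2$. The function $D(\phi)=h(\phi)-h(\phi+\eta)$ has mean zero and is at least $-\delta$, so $\int|D|\le4\pi\delta$. An arc of length $\ell>\eta$ contains a subarc of length $\ell-\eta$ on which $D'\ge\eta/2$. It contributes at least $\eta(\ell-\eta)^2/8$ to $\int|D|$. By the Cauchy--Schwarz inequality,
\[
4\pi\delta\ge\frac{\eta(2\pi-m\eta)^2}{8m}\ge\frac{\pi^2\eta}{8m}.\qedhere
\]
\end{proof}

The matrix $A$ of a certificate need not be substochastic. We first delete the coordinates that grow too fast and rescale the others. Lemma \ref{lem:poly} then shows that oscillations of frequency about $1/W$ have died out by time $k$, although the step needs them.

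\begin{theorem}
\label{thm:pos}
For sufficiently small absolute $\epsilon_0$ and large $N$, every non-negative certificate for \eqref{hard} that is $\epsilon_0$-tight at $\bm x_0$ has size $m\gtrsim\sqrt{N/\log N}$.
\end{theorem}
\begin{proof}
Suppose that $m\le\kappa W$, where $\kappa$ is a small absolute constant.

1) \emph{Normalization.} Let $D=k/(3\Lambda)$ and $\rho=e^{-1/D}$, so that $\rho^{2k}=N^{-6}$. Put $\bm r=\sum_{t<4k}\rho^tA^t\bm w$. Call an index $i$ regular if $\rho^{4k}(A^{4k}\bm w)_i<r_i/D$. For any other index and $t\le2k$,
\[
(A^t\bm w)_i\le\rho^{-t}r_i\le DN^{-6}(A^{4k}\bm w)_i.
\]
Expand $y(t)$, for $t\le2k$, as a sum over paths of indices. The paths that are at a non-regular index at time $l\le t$ contribute at most $DN^{-6}y(l+4k)$. Let $A',\bm c',\bm w'$ be the restrictions to the regular indices. By \eqref{seq},
\[
|\bm c'^\top A'^t\bm w'-y(t)|\le N^{-2}\qquad(t\le2k).
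\]

We have $\rho A\bm r\le\bm r+\rho^{4k}A^{4k}\bm w$. On regular indices, $\bm r$ is positive and the right side is at most $\rho^{-1}\bm r$. Thus $Q_{il}=\rho^2A'_{il}r_l/r_i$ has row sums at most one. Since $\bm w\le\bm r$ and $\bm c^\top\bm r\le N^3$, we can write
\[
\tilde y(t):=\rho^{2(t-k)}\bm c'^\top A'^t\bm w'=\bm a^\top Q^t\bm z,\qquad\|\bm a\|_1\le N^9,\quad\|\bm z\|_\infty\le1.
\]
Take $R=\lceil\Lambda\rceil$ in the cutoff, and let $\Sigma=\sum_{t\ge0}\tilde y(t)\psi_W(k-t)$.

2) \emph{$\Sigma$ is large.} For $|s|\le D$,
\[
|\tilde y(k-s)-H(s)|\lesssim\mathsf e(s)+|s|/D+N^{-2}.
\]
Summed against $|\psi_W|\lesssim\omega_W$, these errors give at most $C\epsilon_0+o(1)$. By \eqref{decay} with $F=1$, we have $\sum_{|s|>D}|\psi_W(s)|\lesssim N(5RW/D)^R$, which is smaller than every fixed power of $1/N$. As $|\tilde y|\le N^9$, Lemma \ref{lem:cut} yields $|\Sigma|\ge1/20-C\epsilon_0-o(1)$.

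3) \emph{$\Sigma$ is small.} By Lemma \ref{lem:poly}, $\|(I-e^{\ii\eta}Q)^{-1}\|_\infty\le20\kappa W^2$ on $[1/W,2/W]$. A Neumann series extends this, with twice the bound, to complex $\eta$ within $\sigma=1/(80\kappa W^2)$ of that interval. Summing the geometric series with a factor $\lambda^t$ and letting $\lambda\uparrow1$ gives
\[
\Sigma=\frac1{2\pi}\int\chi(W\eta)\,\bm a^\top(I-e^{\ii\eta}Q)^{-1}\bm z\;e^{-\ii k\eta}\,d\eta.
\]
Now $5R/(\sigma k)\lesssim\kappa$, so \eqref{decay} gives $|\Sigma|\lesssim N^{10}(C\kappa)^R$. This tends to zero if $\kappa$ is small enough, contradicting step 2.
\end{proof}

\subsection{Certificates with Real Spectrum}
The cycles in Theorem \ref{thm:upper} have non-real eigenvalues. This cannot be avoided: a sequence with few real characteristic roots is annihilated by a short filter that is close to $\psi_2$.

\begin{theorem}
\label{thm:real}
For sufficiently small absolute $\epsilon_0$ and large $N$, every certificate with real spectrum for \eqref{hard} that is $\epsilon_0$-tight at $\bm x_0$ has size $m\gtrsim N$.
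\end{theorem}
\begin{proof}
Suppose that $m\le\kappa N$ with $\kappa$ small. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$, with multiplicity, and put
\[
q(z)=\prod_{i=1}^m\frac{z-\lambda_i}{1+|\lambda_i|}=\sum_{r=0}^mq_rz^r.
\]
Then $\sum_r|q_r|\le1$, and the Cayley--Hamilton theorem gives $\sum_rq_ry(t+r)=0$ for $t\ge0$. Since the $\lambda_i$ are real, $|q(e^{-\ii\eta})|\ge C^{-m}$ within distance $1/4$ of $[1/2,1]$.

Take $R=\lfloor k/120\rfloor$ and
\[
\gamma(s)=\frac1{2\pi}\int\frac{\chi(2\eta)}{q(e^{-\ii\eta})}e^{-\ii s\eta}\,d\eta,
\qquad\text{so that}\qquad\psi_2(s)=\sum_rq_r\gamma(s+r).
\]
Define $\tilde\psi$ by the last formula, with $\gamma$ set to zero outside $[-k/2,k/2]$. Then $\tilde\psi$ is supported in $[-k,k]$, and the recurrence gives $\sum_s\tilde\psi(s)y(k-s)=0$. By \eqref{decay}, $\sum_s|\psi_2(s)-\tilde\psi(s)|\lesssim C^mN3^{-R}$. For small $\kappa$, it follows that
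\[
\sum_{|s|\le k}\psi_2(s)y(k-s)=o(1).
\]
But \eqref{seq} and Lemma \ref{lem:cut} show that this sum has modulus at least $1/20-C\epsilon_0-o(1)$.
\end{proof}

\section{Unrestricted Certificates}
\label{sec:all}
This section proves \eqref{law3}. We assume $1/\Lambda\le\epsilon\le\epsilon_0$.

\subsection{Upper Bound}
When signs are free, each counter in Theorem \ref{thm:upper} can be replaced by a short Fourier series.

\begin{proposition}
For large $N$, $m_{\rm all}(N,\epsilon)\lesssim\epsilon^{-1}\Lambda^2\log\Lambda$.
\end{proposition}
\begin{proof}
Let $\delta=\epsilon/\Lambda$, $R=\lceil\log(1/\delta)\rceil+2$ and $\zeta(s)=\int_{|s|}^\infty\chi$. Choose $I$ with $2N\le2^I<4N$. For $-1\le i\le I$, put
\[
\phi_i(s)=e^{s/N}H(s)\big[\zeta(2^{-i}(s-\tfrac12))-\zeta(2^{1-i}(s-\tfrac12))\big]\ge0.
\]
This function is bounded, has support of length $\lesssim2^i$, and satisfies $|\phi_i^{(R)}|\le(CR2^{-i})^R$.

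Periodize $\phi_i$ with a real period $L$ drawn uniformly from $[2^i/\delta,2^{i+1}/\delta]$. For each $s$, the added terms are non-negative, and a change of variables gives
\[
\E\sum_{l\ne0}\phi_i(s+lL)\le2\delta2^{-i}\int\phi_i\lesssim\delta.
\]
The $l$-th Fourier coefficient of the periodization has modulus $\lesssim\delta(CR/(\delta|l|))^R$. Truncation at $|l|\le CR/\delta$, with a larger $C$, therefore causes uniform error $\lesssim\delta$.

On the integers $s\ge-N$, the remainder $H(s)-e^{-s/N}\sum_i\phi_i(s)$ equals $H(s)[1-\zeta(2^{-I}(s-\frac12))]$. This is a $C$-Lipschitz function of $e^{-s/N}\in[0,e]$. By Jackson's theorem, a polynomial in $e^{-s/N}$ of degree $\lesssim1/\epsilon$ approximates it within $\epsilon$.

Add this polynomial, the truncated series multiplied by $e^{-s/N}$, and a constant $C\epsilon$. The result is a real sum $g(s)=\sum_ra_rz_r^s$ of $\lesssim\Lambda R/\delta$ terms, each with $|z_r|<1$ or $z_r=1$. It satisfies $g\ge H$ and $\E g\le H+C\epsilon$ at all integers $s\ge-N$ and at $\infty$. Hence
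\[
V(j,\bm x)=\E[g(\tau_{\bm x}-j)]=\sum_ra_rz_r^{-j}\,\E[z_r^{\tau_{\bm x}}]
\]
is a certificate for each choice of periods, and some choice is $C\epsilon$-tight at $\bm x_0$. Taking real and imaginary parts gives the stated size. Replacing $\epsilon$ by $\epsilon/C$ in the construction completes the proof.
\end{proof}

\subsection{Lower Bound}
We first show that a trigonometric polynomial needs many frequencies to approximate a step in the mean at $n$ scales. We then extract such a polynomial from an arbitrary certificate.

\begin{lemma}
\label{lem:sparse}
There is an absolute $\gamma_0>0$ such that the following holds for large $n$ and $1/n\le\gamma\le\gamma_0$. Let $g(s)=\sum_{\xi\in\Xi}a_\xi e^{\ii\xi s}$ with $\Xi\subset[0,2\pi)$ finite. Suppose that $|g-H|\le n^5$ on $\mathbb Z$ and
\[
\sum_{k=1}^n\gamma_k\le\gamma n,\qquad\text{where }\gamma_k=\sum_{s\in\mathbb Z}\omega_{2^k}(s)|g(s)-H(s)|.
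\]
Then $|\Xi|\gtrsim n^2/(\gamma\log^2n)$.
\end{lemma}
\begin{proof}
Call $k$ good if $\gamma_k\le8\gamma$. At most $n/8$ indices are not good. So the set $J$ of good indices $j\le n/2$ has at least $n/4$ elements, and there is a good $k_*\in[3n/4,n]$.

The bands are the intervals $I_j=[2^{-j},2^{1-j})$ with $j\in J$. A cell of level $k\le n$ is a dyadic interval $Y$ of length $2^{-k}$ contained in a band $I_j$. Writing $3Y$ for its closed concentric triple, define
\[
G_k(\eta)=\sum_s\omega_{2^k}(s)g(s)e^{-\ii\eta s},\qquad
\alpha(Y)=\max_{\eta\in3Y\cap\overline{I_j}}|G_k(\eta)|.
\]

1) \emph{A measure on the frequencies.} Fix $j\in J$ and take $R=1$ in the cutoff. For small $\gamma_0$, Lemma \ref{lem:cut} gives
\[
\Big|\sum_\xi a_\xi\chi(2^j\xi)\Big|=\Big|\sum_sg(s)\psi_{2^j}(s)\Big|\ge1/40.
\]
Consider disjoint cells in $I_j$ that cover $\Xi\cap I_j$, ordered by non-increasing length. Choose smooth functions $0\le\kappa_Y\le1$, equal to one on $Y$ and supported in $3Y$, with $|\kappa_Y^{(r)}|\lesssim|Y|^{-r}$ for $r\le2$. Following \cite{harvey}, put
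\[
\phi_Y(\eta)=\chi(2^j\eta)\,\kappa_Y(\eta)\prod_{Y'\text{ before }Y}(1-\kappa_{Y'}(\eta)).
\]
These functions sum to $\chi(2^j\cdot)$ on $\Xi$. A point lies in boundedly many triples of each length, so $|\phi_Y^{(r)}|\lesssim|Y|^{-r}$ for $r\le2$. If $Y$ has level $k$, Fourier inversion gives
\[
\sum_\xi a_\xi\phi_Y(\xi)=\frac{2^k}{2\pi}\int(\phi_Y-4^{-k}\phi_Y'')(\eta)\,G_k(\eta)\,d\eta,
\]
whose modulus is $\lesssim\alpha(Y)$. Thus every such cover has $\sum_Y\alpha(Y)\gtrsim1$.

Apply the max-flow min-cut theorem to the tree of cells that meet $\Xi\cap I_j$, with capacities $\alpha(Y)$, as in Frostman's lemma. It yields a probability measure on $\Xi\cap I_j$ that gives each cell mass $\lesssim\alpha(Y)$. Let $\nu$ be the sum of these measures over $j\in J$, and put
\[
F(k)=\sum_{Y\text{ of level }k}\nu(Y)^2,\qquad K=\max_{k\le n}F(k)\ge1.
\]
Splitting cells does not increase the sum of squares, so $F(k)\le F(k-1)$ unless $k\in J$. The maximum $K$ is therefore attained at a good index.

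2) \emph{A test function.} Fix a good $k$. For each cell $Y$ of level $k$, let $\eta_Y$ attain $\alpha(Y)$. Choose complex numbers $u_Y$ of modulus one so that $\Phi(s)=\sum_Y\nu(Y)u_Ye^{-\ii\eta_Ys}$ satisfies
\begin{equation}
\label{pair}
\sum_s\omega_{2^k}(s)g(s)\Phi(s)=\sum_Y\nu(Y)\alpha(Y)\gtrsim F(k).
\end{equation}

Let $Q$ be an interval of $2^l$ integers, with $0\le l\le k$. The terms of $\Phi$ from bands $j>l$ vary on $Q$ by at most $\sum_{j>l}2^{1-j+l}=2$ in total. To bound the other terms, majorize $2^{-l}1_Q$ by a translate of $2\omega_{2^l}$. Poisson summation gives $|\sum_s\omega_a(s)e^{\ii\eta s}|\lesssim e^{-a|\eta|}$ for $a\ge1$ and $|\eta|\le1$. So the sum of those terms has mean square on $Q$ at most
\[
C\sum_{Y,Y'}\nu(Y)\nu(Y')e^{-2^l|\eta_Y-\eta_{Y'}|}\lesssim F(l)\le K.
\]
Here $Y,Y'$ lie in bands $j\le l$, and we grouped them by their ancestors of level $l$.

Hence $\Phi$ has mean oscillation $\lesssim\sqrt K$ on every such $Q$. When $l=k$, the mean of $|\Phi|$ is also $\lesssim\sqrt K$. The John--Nirenberg inequality \cite{john} states that if the mean oscillation is at most $\beta$ on every dyadic subinterval, then $\exp(|\Phi-\text{mean}|/(C\beta))$ has mean at most $C$. Applying it on consecutive intervals of length $2^k$ gives
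\[
\sum_s\omega_{2^k}(s)\exp\big(|\Phi(s)|/(C\sqrt K)\big)\lesssim1.
\]
Split the next sum according to whether $|\Phi|$ exceeds a large constant multiple of $\sqrt K\log n$. Using $\gamma_k\le8\gamma$ below this threshold and $|g-H|\le n^5$ above it, we obtain
\[
\sum_s\omega_{2^k}(s)|g(s)-H(s)||\Phi(s)|\lesssim\gamma\sqrt K\log n.
\]
Summation by parts gives $|\sum_s\omega_{2^k}(s)H(s)e^{-\ii\eta s}|\lesssim2^{j-k}$ for $\eta\in\overline{I_j}$. With \eqref{pair}, we conclude that every good $k$ satisfies
\begin{equation}
\label{self}
F(k)\lesssim\gamma\sqrt K\log n+\sum_{j\in J,\,j\le k}2^{j-k}.
\end{equation}

3) \emph{Conclusion.} At a good index where $F(k)=K$, \eqref{self} gives $\sqrt K\lesssim\log n$. At $k_*$ it then gives $F(k_*)\lesssim\gamma\log^2n$. On the other hand, $\nu$ has mass $|J|\ge n/4$, carried by at most $|\Xi|$ cells of level $k_*$. So $F(k_*)\ge n^2/(16|\Xi|)$.
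\end{proof}

An arbitrary certificate need not involve exponentials. However, it is monotone along diagonals, so some block of its values almost commutes with the shift. The shift then acts almost unitarily on a space of dimension at most $m$, and its eigenvalues supply the frequencies.

\begin{theorem}
\label{thm:all}
For sufficiently small absolute $\epsilon_0$, large $N$ and $1/\Lambda\le\epsilon\le\epsilon_0$, every certificate for \eqref{hard} that is $\epsilon$-tight at $\bm x_0$ has size $m\gtrsim\Lambda^2/(\epsilon\log^2\Lambda)$.
\end{theorem}
\begin{proof}
We may assume $m\le\Lambda^3$. Let $T=\lfloor N^{1/10}\rfloor$, $L=T^5$ and $n=\lfloor\log_2T\rfloor$. Lemma \ref{lem:env} gives $\sum_{|s|<L}\mathsf e(s)\lesssim\Lambda L$.

1) \emph{An almost shift-invariant block.} Consider the blocks $M_r(a,b)=V(rL+b,rL+a)$, with $0\le a,b,r<L$. By monotonicity, their increments along the diagonal $a-b=s$ sum to at most $\mathsf e(s)$. So one of them, $M$, satisfies
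\[
\sum_{a,b<L-1}|M(a+1,b+1)-M(a,b)|\lesssim\Lambda.
\]
Let $t(a)=\min\{a,L-1-a\}/L$ for $0\le a<L$. Define an operator on $\ell^2(\mathbb Z)$ by
\[
B(a,b)=\frac{t(a)t(b)M(a,b)}{\sum_it(i)^2},
\]
with zero entries outside the block. It has rank at most $m$. Let $S$ be the unitary shift, $(Sx)(a)=x(a-1)$. Since $0\le M(a,b)\le1+\mathsf e(a-b)$ and $t$ is $(1/L)$-Lipschitz, bounding row and column sums gives
\[
\|B\|\lesssim\Lambda,\qquad\|SB-BS\|\lesssim\Lambda/L.
\]
Moreover, for $|s|\le T^2$,
\[
|{\rm tr}(S^{-s}B)-H(s)|\le\mathsf e(s)+C|s|/L,
\]
because this trace is a sum of the entries $M(b+s,b)$ with non-negative weights of total between $1-C|s|/L$ and $1$.

2) \emph{Extracting frequencies.} The operator $BB^*$ has at most $m$ non-zero eigenvalues. Hence some open subinterval of $(0,T^{-2})$ of length $T^{-2}/(m+1)$ contains none. Let $E$ be the spectral projection above this gap, and put $X=(I-E)SE$. Then $\|(I-E)B\|\le1/T$, and
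\[
XBB^*-BB^*X=(I-E)(SBB^*-BB^*S)E.
\]
As in \cite{davis}, the left side has norm at least $\|X\|$ times the length of the gap. Thus $\|X\|\le\Lambda^CT^{-3}$.

The singular values of $ESE$ on the range of $E$ lie in $[1-\|X\|,1]$. Its unitary polar factor $U$ therefore satisfies $\|(S-U)E\|\le2\|X\|$. Telescoping gives $\|(S^s-U^s)E\|\le2|s|\|X\|$ for all integers $s$. Put $g(s)={\rm tr}(U^{-s}EB)$. This is a trigonometric polynomial with at most $m$ frequencies, and $|g|\lesssim m\Lambda$. For $|s|\le T^2$,
\[
|g(s)-{\rm tr}(S^{-s}B)|\le m/T+2m|s|\|X\|\|B\|\le\Lambda^C/T.
\]

3) \emph{Conclusion.} We have $\sum_{k\le n}\omega_{2^k}(s)\lesssim1/(1+|s|)$, and $\sum_{|s|>T^2}\omega_{2^k}(s)\lesssim1/T$ for $k\le n$. Therefore
\[
\sum_{k=1}^n\sum_s\omega_{2^k}(s)|g(s)-H(s)|\lesssim\epsilon\Lambda+\Lambda^C/T\lesssim\epsilon n.
\]
Lemma \ref{lem:sparse} applies with $\gamma=C\epsilon$ and gives the claim.
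\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Examples}
\label{sec:ex}
We apply the lower bounds to two families of existing conditions.

\begin{example}[Scalar conditions]
The upper bounds in Theorems 1 and 3 of \cite{xue} are the values at $(N,\bm x_0)$ of the certificate
\[
V(j,\bm x)=\alpha^{-j}v(\bm x)+\beta\sum_{i<j}\alpha^{-i},
\]
with $1/\alpha$ replaced by $1-\beta$ in the third case of Theorem 1 there.

Now consider the lower bounds in Theorems 2 and 4 of \cite{xue}, where $v\le M$. For $\alpha>1$, put
\[
u=\frac{(\alpha-1)v+\beta}{\alpha-1+\beta},\qquad M'=\frac{(\alpha-1)M+\beta}{\alpha-1+\beta}.
\]
The hypotheses become $Pu\ge\alpha u$ on $\cC$, $u\le1_{\cT}$ outside $\cC$, and $u\le M'$. The stated lower bounds equal $1-V(N,\bm x_0)$ for the certificates
\[
V(j,\bm x)=\begin{cases}
1-\dfrac{\alpha^{j+1}u(\bm x)-M'}{\alpha^{N+1}-1},&\alpha>1,\\[2ex]
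1-\dfrac{v(\bm x)-M+\beta(j+1)}{\beta(N+1)},&\alpha=1.
\end{cases}
\]

Each of these certificates has the form $v_1+\lambda^jv_2$ with real $\lambda$, or $v_1+jv_2$. So it has size two and real spectrum. By Theorem \ref{thm:real}, for large $N$ no choice of $v$, $\alpha$ and $\beta$ brings any of the four bounds within $\epsilon_0$ of the true probability for \eqref{hard}. Condition \eqref{vector} does so with $O(\sqrt N)$ functions.
\end{example}

\begin{example}[Polynomial dependence on time]
Suppose that $V(j,\bm x)$ is a polynomial of degree $D$ in $j$, with arbitrary functions of $\bm x$ as coefficients. Then $V=\sum_{r\le D}\binom jrv_r$, which is generated by one Jordan block of size $D+1$ with eigenvalue one. By Theorem \ref{thm:real}, $\epsilon_0$-tightness for \eqref{hard} requires $D\gtrsim N$. In the worst case, such templates save only a constant factor over dynamic programming.
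\end{example}

\section{Conclusion}
\label{sec:con}
For a fixed small error at a given initial state, tight finite-time safety and reach-avoid bounds require, in the worst case, $N^{1/2+o(1)}$ functions for non-negative certificates, $\Theta(N)$ for certificates with real spectrum, and $(\log N)^{2+o(1)}$ for unrestricted ones. In particular, the classical one-sided barrier inequality becomes complete up to that error once its scalar rate is replaced by a suitable non-negative matrix of order $O(\sqrt N)$.

These results are asymptotic, and their constants have not been optimized. The factor $\sqrt{\log N}$ in \eqref{law1}, the best dependence on $\epsilon$ there, and the powers of $\log\log N$ in \eqref{law3} remain open. So does the degree needed to realize the certificates with polynomials.

\end{document}
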